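# A short proof of the axiomatic characterization of the recursive Shapley value

Claude

*Autonomous unpublished manuscript*

## Abstract

Singal and Michailidis (2024) proved that the *recursive Shapley value* (RSV) is the only attribution of a causal effect to the edges of a directed acyclic graph that obeys four flow-based axioms. Their proof invokes Shapley's characterization theorem at every node. We give a short proof that relies on no outside result and uses a single operation: deleting an edge from the given model. A one-line identity fixes the differences between the flows leaving a node, and conservation fixes their sum. The same operation shows that RSV conserves flow. The argument needs no unanimity games, no basis of the space of games, and no Möbius inversion. It holds for arbitrary structural equations and noise.

**Keywords:** Structural causal model, effect propagation, Shapley value, balanced contributions

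## 1. Introduction

When the source variables of a causal directed acyclic graph (DAG) change, how much of the change in the outcome does each edge carry? Singal and Michailidis (2024), building on Singal et al. (2021), answer this question with RSV. Their main result (Theorem 4 in their paper) is that RSV is the unique solution to four axioms: flow conservation, symmetry, nullity, and linearity. We give a simpler proof of this theorem.

A small example shows the idea. Let

$$X_2 = X_1, \qquad Y = 2X_1 + X_2 + 4X_1X_2,$$

and let $X_1$ move from 0 to 1. An effect of 7 leaves $X_1$ through the direct edge $a = (X_1, Y)$ and the indirect edge $b = (X_1, X_2)$. The axioms determine the flows $\pi_a$ and $\pi_b$ as follows:

- If $b$ is deleted, the outcome is $2X_1$, and $a$ must carry the whole effect of 2.
- If $a$ is deleted, the outcome is $X_2$, and $b$ must carry the whole effect of 1.
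- Subtracting these two outcomes from $Y$ leaves $4X_1X_2$, in which $a$ and $b$ play the same role.

Hence, $\pi_a - 2 = \pi_b - 1$. Since $\pi_a + \pi_b = 7$, the flows are 4 and 3.

We make two contributions. First, we turn this calculation into a complete proof (Theorem 2). For any model and any two edges leaving the same node, the remainder is symmetric in those two edges, so an induction on the number of edges applies. Second, we show that the same proof works when the axioms are imposed only on games that come from causal models (Proposition 4). This supplement is not needed for Theorem 2.

**Outline** We recall the setting in §2 and review the known proof in §3. In §4, we describe our approach, state the theorem, and relate the argument to earlier work. We conclude in §5. The proof of the theorem is in Appendix A and that of the supplement is in Appendix B.

## 2. Problem formulation

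We recall the causal model (§2.1) and RSV (§2.2), both as defined by Singal and Michailidis (2024).

### 2.1 Causal graph setting

A structural causal model $\mathsf{M} = (\mathsf{G}, \mathsf{F}, \mathsf{D})$ consists of a DAG $\mathsf{G}$ on nodes $1, \ldots, n+1$, structural equations $\mathsf{F} = [f_j]$ for the non-source nodes, and a distribution $\mathsf{D}$ of the noise $\boldsymbol{u}$. The outcome node $n+1$ is the only sink. An extra node 0 has an edge to every source. We label the nodes so that $i < j$ for every edge $(i,j)$.

Let $\mathsf{E}$ be the set of all edges, $\mathsf{E}_j$ the set of edges leaving $j$, and $\mathsf{P}_j$ the set of parents of $j$. Put $\mathsf{E}_{-j} := \mathsf{E} \setminus \mathsf{E}_j$. We abbreviate $S \cup \{a\}$ by $S + a$ and $S \setminus \{a\}$ by $S - a$.

Each source $i$ has a *background* value $x_i^{(1)}$ and a *foreground* value $x_i^{(2)}$. The background values of the sources, together with $\boldsymbol{u}$, determine a background value $x_j^{(1)}(\boldsymbol{u})$ at every node $j \geq 1$. Given a set $E \subseteq \mathsf{E}$ of *active* edges, the value $x_i(E, \boldsymbol{u})$ of a source is $x_i^{(2)}$ if $(0,i) \in E$ and $x_i^{(1)}$ otherwise. At a non-source node,

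$$x_j(E, \boldsymbol{u}) := f_j\big((x_{ij})_{i \in \mathsf{P}_j}, u_j\big), \qquad x_{ij} := \begin{cases} x_i(E, \boldsymbol{u}) & \text{if } (i,j) \in E \\ x_i^{(1)}(\boldsymbol{u}) & \text{otherwise.} \end{cases}$$

The *outcome function* of $\mathsf{M}$ is $y(E) := \mathbb{E}[x_{n+1}(E, \boldsymbol{u})]$. These expectations are finite, as the definition of RSV presupposes. The effect to be attributed is $y^{(2)} - y^{(1)}$, where $y^{(1)} = y(\emptyset)$ and $y^{(2)} = y(\mathsf{E})$.

The proof uses only two properties of $y$:

$$y(E) = y^{(1)} \quad \text{if } E \cap \mathsf{E}_0 = \emptyset, \tag{1a}$$

$$y(E) = y(E - (i,j)) \quad \text{if } 1 \leq j \leq n \text{ and } E \cap \mathsf{E}_j = \emptyset. \tag{1b}$$

In (1a), every node keeps its background value. In (1b), the status of $(i,j)$ enters only the equation for $x_j(E, \boldsymbol{u})$, and no other equation reads this value.

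### 2.2 The recursive Shapley value

A *game* on a finite set $P$ is a function $v : 2^P \to \mathbb{R}$. The Shapley value of $a \in P$ is

$$\mathrm{Sh}_a(v) := \sum_{S \subseteq P - a} \frac{|S|!\,(|P| - |S| - 1)!}{|P|!} \big\{ v(S + a) - v(S) \big\}. \tag{2}$$

For $\mathcal{E} \subseteq \mathsf{E}$ and $a \in \mathcal{E} \cap \mathsf{E}_j$, let $\mathtt{RSV}_a(\mathcal{E})$ be the Shapley value of $a$ in the following game on $\mathcal{E} \cap \mathsf{E}_j$:

$$S \mapsto \begin{cases} y(\mathcal{E}') & \text{if } j = 0 \\ \sum_{i \in \mathsf{P}_j} \mathtt{RSV}_{ij}(\mathcal{E}') & \text{if } j \geq 1, \end{cases} \qquad \text{where } \mathcal{E}' := S \cup (\mathcal{E} \setminus \mathsf{E}_j). \tag{3}$$

The RSV of edge $a$ is $\pi_a^{\mathrm{RSV}} := \mathtt{RSV}_a(\mathsf{E})$. This restates Algorithms 1 and 2 of Singal and Michailidis (2024).

## 3. Existing approaches and their ingredients

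The proof of Singal and Michailidis (2024, Appendix C) matches the flow-based axioms at each node with the classical axioms and cites Shapley (1953). Written out with the standard proof of Shapley's theorem, it has four parts:

1. Check that (2) obeys the classical axioms.
2. Introduce the unanimity games $S \mapsto \mathbb{I}\{T \subseteq S\}$ and determine the attribution for each of their multiples.
3. Prove, by Möbius inversion or triangularity, that these games span the space of all games.
4. Show that a node with no active outgoing edge receives no flow.

The last part is argued there by observing that each incoming edge is a null player in the game of the corresponding parent. That game is itself an output of the recursion, so a full check follows the edge through the nested calls.

Dubey (1975) gave another proof of Shapley's theorem, which also works with a spanning family of elementary games. Other Shapley-type attributions on DAGs (Wang et al., 2021; Forré and Jansma, 2025; Sun et al., 2026) concern different values and different axioms. We know of no proof of the RSV theorem that does not pass through Shapley's.

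## 4. The edge deletion approach

We give the intuition (§4.1), express the recursion in terms of edge deletion (§4.2), state the theorem (§4.3), and identify the earlier ideas we use (§4.4).

### 4.1 Intuition guiding the approach

Take a game $v$ and two players $a$ and $b$, and form the remainder

$$r(S) := v(S) - v(S - a) - v(S - b).$$

On a coalition that contains exactly one of the two players, the first term cancels one of the others. The surviving term involves neither player. Thus $a$ and $b$ are symmetric in $r$, whatever $v$ is.

We never need the attribution for $r$ itself. It is the same for $a$ and $b$, so it drops out of their difference. That difference is therefore determined by games in which one of the two has been deleted.

### 4.2 Attribution on submodels

For $z : 2^{\mathsf{E}} \to \mathbb{R}$ and $A \subseteq \mathsf{E}$, put $z_A(E) := z(E \cap A)$, so that $(z_A)_B = z_{A \cap B}$. We call $y_A$ a *submodel*. It is the outcome function obtained when the edges outside $A$ are deleted, that is, kept inactive.

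A *rule* $\phi$ assigns a number $\phi_a(v)$ to each game $v$ on $\mathsf{E}_j$ and each $a \in \mathsf{E}_j$, for $j = 0, \ldots, n$. A rule generates node values $I_j$, games $v_j^z$, and flows $\pi_a$. These are defined for all $z$ at once, in increasing order of $j$:

$$\begin{aligned} I_0(z) &:= z(\mathsf{E}), & I_j(z) &:= \sum_{i \in \mathsf{P}_j} \pi_{ij}(z) \quad (j \geq 1), \\ v_j^z(S) &:= I_j(z_{S \cup \mathsf{E}_{-j}}) \quad (S \subseteq \mathsf{E}_j), \qquad & \pi_a(z) &:= \phi_a(v_j^z) \quad (a \in \mathsf{E}_j). \end{aligned} \tag{4}$$

In words, $v_j^z(S)$ is what node $j$ receives when $S$ is all that remains of its outgoing edges.

For the Shapley rule $\phi = \mathrm{Sh}$, this is the recursion (3). Precisely, $\mathtt{RSV}_a(\mathcal{E}) = \pi_a(y_{\mathcal{E}})$ whenever $a \in \mathsf{E}_j$ and $\mathcal{E}$ contains $\mathsf{E}_0, \ldots, \mathsf{E}_j$. Indeed, $(y_{\mathcal{E}})_{S \cup \mathsf{E}_{-j}} = y_{\mathcal{E}'}$ and $\mathcal{E}'$ contains $\mathsf{E}_0, \ldots, \mathsf{E}_{j-1}$, so the games in (3) and (4) agree by induction on $j$. In particular, the Shapley rule gives $\pi(y) = \pi^{\mathrm{RSV}}$.

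### 4.3 Flow-based axioms

The following are the axioms of Singal and Michailidis (2024, Definition 3), with their quantifiers written out.

**Definition 1 (Flow-based axioms)** *A rule solves the flow-based axioms for $\mathsf{M}$ if the following hold for all $A \subseteq \mathsf{E}$, all nodes $j \leq n$, all $a, b \in \mathsf{E}_j$, and all games $v, v'$ on $\mathsf{E}_j$:*

1. *Flow conservation: the outflow $\sum_{e \in \mathsf{E}_j} \pi_e(y_A)$ equals the effect $y(A) - y^{(1)}$ if $j = 0$ and the inflow $I_j(y_A)$ if $j \geq 1$.*
2. *Flow symmetry: if $v(S + a) = v(S + b)$ for all $S \subseteq \mathsf{E}_j \setminus \{a, b\}$, then $\phi_a(v) = \phi_b(v)$.*
3. *Flow nullity: if $v(S + a) = v(S)$ for all $S \subseteq \mathsf{E}_j - a$, then $\phi_a(v) = 0$.*
4. *Flow linearity: $\phi_a(v + v') = \phi_a(v) + \phi_a(v')$.*

We prove the following in Appendix A.

**Theorem 2 (Singal and Michailidis, 2024, Theorem 4)** *For every structural causal model $\mathsf{M}$, RSV is the unique solution to the flow-based axioms. That is, the Shapley rule solves them, and every rule that solves them gives $\pi(y) = \pi^{\mathrm{RSV}}$.*

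**Remark 3 (Strength of the statement)** The original proof reads the axioms as Shapley's, which range over all games. In particular, it uses conservation in the form of efficiency: $\sum_{a \in \mathsf{E}_j} \phi_a(v) = v(\mathsf{E}_j) - v(\emptyset)$ for every game $v$. Appendix A shows that the Shapley rule is efficient, and it derives Axiom 1 from efficiency and nullity alone. Hence, both existence and uniqueness hold in the original sense.

No proof can work with conservation for $A = \mathsf{E}$ alone, as the next example shows.

**Example 1 (Conservation in one model only)** *Let three sources move from 0 to 1, and let $Y = X_1 + X_1X_2X_3$. RSV gives them $(4/3, 1/3, 1/3)$. At node 0, replace every weight in (2) by $2/7$. The new rule obeys Axioms 2–4 and conserves flow for $A = \mathsf{E}$, but it gives $(10/7, 2/7, 2/7)$.*

Singal and Michailidis (2024) motivate linearity by mixing causal models on one graph. One may therefore prefer to impose the axioms only on such models. Let $\mathcal{Y}$ be the set of outcome functions of all structural causal models on $\mathsf{G}$ with the given background and foreground. Appendix B shows that our proof covers this reading too.

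**Proposition 4** *Suppose a rule conserves flow for every $z \in \mathcal{Y}$, with effect $z(\mathsf{E}) - z(\emptyset)$, and obeys Axioms 2–4 for the games $v_j^z$ with $z \in \mathcal{Y}$. Then $\pi(y) = \pi^{\mathrm{RSV}}$.*

### 4.4 Connections with existing approaches in game theory

Identity (7) below is an edge version of the *balanced contributions* property of Myerson (1980). The induction that combines it with a known total is also his, adapted here to flows on a DAG. Versions in which a player is made null rather than removed appear in Gómez-Rúa and Vidal-Puga (2010) and Béal et al. (2016). In those characterizations, balanced contributions is an axiom. Here it must be derived from Axioms 2–4 before the rule is known, and the remainder $r$ does this.

The fact that adding a game in which two players are symmetric changes their payoffs equally is the fairness property of van den Brink (2001). We have not found the particular choice of $r$ in the literature, although so elementary an observation may well have been made before. The averaging over orderings in the existence proof is due to Shapley (1953). Proposition 4 is in the spirit of Neyman (1989), who showed that the classical axioms need only hold on the additive group generated by a game and its subgames. None of these results is assumed below.

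## 5. Concluding remarks

Of the four parts listed in §3, our proof keeps only the first. The unanimity games and the spanning lemma give way to one cancellation and a minimal counterexample. The fourth part reduces to the fact that two submodels are the same function.

The proof also yields a description of RSV that mentions no games. Among all assignments of a flow to each submodel of $\mathsf{M}$, RSV is the only one that conserves flow, vanishes on deleted edges, and obeys (7). It would be interesting to know whether other edge attributions, such as that of Wang et al. (2021), have a similar description.

## Appendix A. Proof of Theorem 2

**Theorem 2** *For every structural causal model $\mathsf{M}$, RSV is the unique solution to the flow-based axioms. That is, the Shapley rule solves them, and every rule that solves them gives $\pi(y) = \pi^{\mathrm{RSV}}$.*

**Proof** Write $\pi(A)$ for $\pi(y_A)$ and $v_j^A$ for $v_j^{y_A}$. For $a \in \mathsf{E}_j$ and $S \subseteq \mathsf{E}_j$, we have $(A - a) \cap (S \cup \mathsf{E}_{-j}) = A \cap ((S - a) \cup \mathsf{E}_{-j})$, so (4) gives

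$$v_j^{A - a}(S) = v_j^A(S - a). \tag{5}$$

If $a \notin A$, this says that $a$ is null in $v_j^A$. Hence, under any rule that obeys nullity, deleted edges carry no flow:

$$\pi_a(A) = 0 \quad \text{for } a \notin A. \tag{6}$$

*Existence.* The weight in (2) is the fraction of orderings of $\mathsf{E}_j$ in which the predecessors of $a$ form the set $S$. Thus $\mathrm{Sh}_a(v)$ is the increment of $v$ when $a$ arrives, averaged over all orderings. Nullity and linearity hold for each ordering. If $a$ and $b$ are symmetric, exchanging them preserves $v$ and permutes the orderings, which gives symmetry. Along each ordering, the increments add up to $v(\mathsf{E}_j) - v(\emptyset)$, which gives efficiency.

By efficiency, the outflow of node $j$ in $y_A$ is

$$v_j^A(\mathsf{E}_j) - v_j^A(\emptyset) = I_j(y_A) - I_j(y_B), \qquad \text{where } B := A \setminus \mathsf{E}_j.$$

For $j = 0$, this equals $y(A) - y^{(1)}$ by (1a). For $j \geq 1$ and $i \in \mathsf{P}_j$, property (1b) gives $y_B = y_{B - (i,j)}$. Hence, $\pi_{ij}(B) = \pi_{ij}(B - (i,j)) = 0$ by (6). So $I_j(y_B) = 0$, and flow is conserved.

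*Uniqueness.* Take any rule that solves the axioms, a set $A$, and distinct edges $a, b \in \mathsf{E}_j$. Put

$$r := v_j^A - v_j^{A - a} - v_j^{A - b}.$$

For $S \subseteq \mathsf{E}_j \setminus \{a, b\}$, equation (5) gives $r(S + a) = -v_j^A(S) = r(S + b)$. So $\phi_a(r) = \phi_b(r)$ by symmetry. Expanding both sides by linearity and using (6), we obtain

$$\pi_a(A) - \pi_a(A - b) = \pi_b(A) - \pi_b(A - a). \tag{7}$$

Let $d(A)$ be the flow of this rule minus that of the Shapley rule. Both flows obey (6) and (7), and hence so does $d$. Suppose $d$ is not identically zero. Choose a minimal $A$ with $d(A) \neq 0$, and then the smallest $j$ such that $d_a(A) \neq 0$ for some $a \in \mathsf{E}_j$.

By (6), $d(A)$ vanishes outside $A$, so $a \in A$. By (7) and the minimality of $A$, we have $d_b(A) = d_a(A)$ for every $b \in A \cap \mathsf{E}_j$. The two outflows at $j$ therefore differ by $|A \cap \mathsf{E}_j| \, d_a(A) \neq 0$. But conservation makes them equal: for $j = 0$ both are $y(A) - y^{(1)}$, and for $j \geq 1$ the two inflows agree by the choice of $j$. This contradiction shows that $d = 0$. Taking $A = \mathsf{E}$ gives $\pi(y) = \pi^{\mathrm{RSV}}$. □

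## Appendix B. Proof of Proposition 4

**Proposition 4** *Suppose a rule conserves flow for every $z \in \mathcal{Y}$, with effect $z(\mathsf{E}) - z(\emptyset)$, and obeys Axioms 2–4 for the games $v_j^z$ with $z \in \mathcal{Y}$. Then $\pi(y) = \pi^{\mathrm{RSV}}$.*

**Proof** By Lemma 5 below, $\mathcal{Y}$ is a vector space closed under $z \mapsto z_A$. It contains every $y_A$, so Axiom 1 holds. By (4), Axiom 4, and induction on $j$, the maps sending $z$ to $I_j(z)$, to $v_j^z$, and to $\pi_a(z)$ for $a \in \mathsf{E}_j$ are additive on $\mathcal{Y}$. Hence, $\{v_j^z : z \in \mathcal{Y}\}$ is an additive group that contains every $v_j^A$. The uniqueness proof in Appendix A applies Axioms 2–4 only to the games $v_j^A$ and their sums and differences, so it holds unchanged. □

### Details on Lemma 5

Let $\mathsf{W}_j(E)$ be the set of directed paths from 0 to $j$ that lie in $E$ and whose first edge enters a source $i$ with $x_i^{(2)} \neq x_i^{(1)}$.

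**Lemma 5** *The set $\mathcal{Y}$ consists of the functions $E \mapsto h(\mathsf{W}_{n+1}(E))$, where $h$ is any real function on sets of paths. In particular, $\mathcal{Y}$ is a vector space closed under $z \mapsto z_A$.*

**Proof** We first show by induction on $j$ that, in any model, $x_j(E, \boldsymbol{u})$ depends on $E$ only through $\mathsf{W}_j(E)$. This is clear for a source. A non-source node $j$ reads from its parent $i$ the value $x_i(E^i, \boldsymbol{u})$, where $E^i := E$ if $(i,j) \in E$ and $E^i := \emptyset$ otherwise. In both cases, $\mathsf{W}_i(E^i)$ is obtained from $\mathsf{W}_j(E)$ by keeping the paths that end in $(i,j)$ and removing that edge. This completes the induction. Taking expectations at $j = n+1$ gives the stated form.

Conversely, given $h$, we build a model without noise. For each node $j \in \{1, \ldots, n\}$ that is not a source, number the subsets of $\mathsf{W}_j(\mathsf{E})$, and let each number represent its subset. At a source $i$, let $x_i^{(1)}$ represent $\emptyset$ and let $x_i^{(2)}$ represent $\mathsf{W}_i(\mathsf{E})$. This is consistent when the two values coincide, because $\mathsf{W}_i(\mathsf{E})$ is then empty.

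The function $f_j$ takes the set represented by the input from each parent $i$, appends $(i,j)$ to its paths, and forms the union over $i$. It returns the number of this union if $j \leq n$, and its image under $h$ if $j = n+1$. If some input represents no set, it returns 0. All background sets are empty, so inactive edges contribute no paths. By induction, the union formed at $j$ is $\mathsf{W}_j(E)$, and the outcome is $h(\mathsf{W}_{n+1}(E))$.

Functions of this form make up a vector space. It is closed under $z \mapsto z_A$ because $\mathsf{W}_{n+1}(E \cap A) = \mathsf{W}_{n+1}(E) \cap \mathsf{W}_{n+1}(A)$. □
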